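\documentclass[12pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathcal P}
\newcommand{\EE}{\mathcal E}
\newcommand{\CC}{\mathcal C}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Approximating the interim core of polyhedral games and exchange economies: three players versus four}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Askoura deduced from Scarf's theorem that concave games and exchange economies with finite information partitions have a nonempty \emph{interim} core, under both \emph{ex post} and \emph{interim} contract delivery. We determine up to how many players these results can be made efficiently constructive. We take finitely many states, polytopes as action sets, and explicitly given concave piecewise affine utilities with values in $[0,1]$. For games with \emph{interim} delivery we also bound the size of the information cells. With three players, a contract in the $\eps$-\emph{interim} core can be found in time polynomial in the input length and $1/\eps$. With four players, the problem is PPAD-complete for a very small absolute constant $\eps>0$, even if every cell has at most two states. The same threshold holds, with no complexity assumption, for reaching approximate stability against proper coalitions by local negotiation.
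\end{abstract}

\textbf{Keywords:} interim core; coarse core; weak-core; partition model; exchange economies; PPAD.

JEL Classification codes: C63; C71; D51; D82.

\section{Introduction}

We study the cost of finding a contract in the \emph{interim} core of \citet{ASK19}. In this concept, players negotiate after receiving their private information, and a coalition may object on any event that is common knowledge among its members. Askoura proves four existence theorems, for normal form games and for exchange economies, each with \emph{ex post} and with \emph{interim} delivery. For economies, the first delivery date leads to a version of the coarse core of \citet{WIL78}, and the second uses the privately measurable allocations of \citet{YAN91}.

\bigskip
All four proofs treat each type of each player as a separate agent and apply the theorem of \citet{SCA67}. This gives no efficient procedure. \citet{KIN13} showed that Scarf's lemma and the core of a balanced game are complete for the class PPAD of \citet{PAP94}, and so are as hard as Brouwer's theorem. Their games, however, have unboundedly many players. Here the number of players is fixed and only the state space grows. The game among types is then very special: its coalitions come from a few partitions, and its payoffs are sums over states. One could hope that this structure makes Scarf's theorem unnecessary.

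\bigskip
We show that this is so for three players and not for four. Our complexity statements concern finite state spaces and concave piecewise affine utilities in $[0,1]$, with cells of bounded size in the case of games with \emph{interim} delivery (conditions R1 and R2 below). For three players, the iteration of a contraction reaches the $\eps$-\emph{interim} core in time polynomial in the input length and $1/\eps$ (Theorem \ref{three}). For four players, the problem is PPAD-complete at a fixed accuracy in each of the four models (Theorem \ref{four}). Thus none of the four existence theorems has a polynomial time approximation scheme unless all of PPAD can be solved in polynomial time. Asymmetric information is responsible: with symmetric information such a scheme exists for every fixed number of players.

The closest earlier result that we know is due to \citet{IK18}. They proved that finding a stable fractional hypergraph matching is polynomial at maximum degree two and PPAD-complete at maximum degree three. Our threshold has the same origin, since with three players each type belongs to two pairs. Neither half follows from their theorem. A hyperedge has a single outcome, whereas a pair of players chooses from a convex set of plans of unbounded dimension. A hyperedge also has a single intensity, whereas a contract delivered \emph{ex post} may treat every state separately. Our main task is to force consistency across states with only four partitions. On the noncooperative side, \citet{RUB18} proved hardness at constant accuracy for Bayesian Nash equilibrium, already with two players.

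\bigskip
Section 2 fixes the models. Section 3 treats three players. Section 4 treats four players and ends with a comparison with symmetric information. Section 5 comments on local negotiation and gives an unconditional lower bound.

\section{Conceptual aspects}

Let $N$ be a set of $n\geq2$ players, $\Omega$ a set of states and $\mu$ a common prior. Player $i$ has a partition $\PP_i$ of $\Omega$, whose elements are called \emph{cells}. We keep the names of the four models of \citet{ASK19}.

\begin{itemize}
\item In the games $G$ and $G_I$, player $i$ has an action set $A_i$ and a utility $u_i(a,\omega)$, where $a\in\prod_hA_h$. A strategy is a map $x_i:\Omega\to A_i$.
\item In the economies $\EE$ and $\EE_I$, player $i$ has an endowment $e_i:\Omega\to\R^l_+$ and a utility $\psi_i(\cdot,\omega)$ on $\R^l_+$. An allocation of a coalition $S$ consists of maps $x_i:\Omega\to\R^l_+$ with $\sum_{i\in S}x_i=\sum_{i\in S}e_i$.
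\end{itemize}
In $G$ and $\EE$ delivery is \emph{ex post}, and the maps are unrestricted. In $G_I$ and $\EE_I$ delivery is \emph{interim}, and $x_i$ and $e_i$ are constant on the cells of $\PP_i$. A \emph{contract} is a strategy profile or an allocation of $N$. Throughout, we assume:

\begin{itemize}
\item[\textbf{R1)}] $\Omega$ is finite and $\mu$ has full support. Each $A_i$ is a nonempty compact convex subset of a Euclidean space. Utilities take values in $[0,1]$ and are concave and upper semicontinuous in their first argument.
\end{itemize}

A \emph{type} is a pair $j=(i,K)$ with $K\in\PP_i$, and $g_j(x)$ is the expected utility of $i$ at $x$ conditional on $K$. An \emph{atom} of $S$ is a minimal nonempty event that is a union of cells of $\PP_i$ for every $i\in S$. A \emph{group} is a pair $C=(S,F)$ in which $F$ is an atom of $S$. We identify it with the set of types $(i,K)$ such that $i\in S$ and $K\subset F$, and call it \emph{proper} if $S\neq N$. Each single type is a group.

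A \emph{plan} of $C$ is the restriction to $F$ of a joint strategy or an allocation of $S$. Its \emph{guarantee} $\underline g_j(y)$ to $j\in C$ is $g_j(y)$ in an economy, and the infimum of $g_j(y,y_{-S})$ over the strategies of the outsiders in a game. Put
\[
V(C)=\{v\in\R^C:\text{ some plan $y$ of $C$ has }\underline g_j(y)\geq v_j\text{ for all }j\in C\}.
\]
Guarantees are concave and upper semicontinuous, so $V(C)$ is closed, convex and comprehensive.

\begin{definition}
A group $C$ $\eps$-blocks a contract $x$ if some $v\in V(C)$ satisfies $v_j>g_j(x)+\eps$ for all $j\in C$. The $\eps$-interim core consists of the contracts that no group $\eps$-blocks.
\end{definition}

An objection on a common knowledge event is an objection on each of its atoms. Hence $\eps=0$ gives exactly the \emph{interim} core of \citet{ASK19}, including the weak-core formulation for games.

For statements on running time, $n$ is fixed and the instance is \emph{polyhedral}:

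\begin{itemize}
\item[\textbf{R2)}] The states and partitions are listed, and all data are rational. Each $A_i$ is given by its vertices. Each utility is given, state by state, as the minimum of a list of affine functions. In $G_I$ only, cells have at most $b$ states, for a fixed $b\geq2$.
\end{itemize}

Under R2, the conditions $\underline g_j(y)\geq v_j$ form a linear system of polynomial size, with auxiliary variables. This is clear for economies. In games, concavity lets the outsiders restrict themselves to vertices. In $G$ they minimize state by state, and in $G_I$ at most $(n-1)b$ of their actions affect a given type. In particular, membership in the $\eps$-\emph{interim} core can be tested in polynomial time.

\section{Three players}

We define an adjustment map for every $n$, since it will also be used in Section 4. Let $r_j=\max V(\{j\})$. Every group $C$ has $(r_j)_{j\in C}\in V(C)$, because each member can use its own plan. Let $\CC$ be the set of groups $(S,F)$ with $2\leq|S|\leq n-1$. Each type belongs to exactly $d=2^{n-1}-2$ of them.

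Fix $0<\eta\leq1/(d+2)$. Given weights $\delta\in[0,2]^\CC$, the \emph{load} of $j$ is $\lambda_j=\sum_{C\ni j}\delta_C$. At load $\lambda$, type $j$ demands the payoff
\[
D_j(\lambda)=r_j+(\lambda-1)_+/\eta .
\]
Each group looks for the largest weight at which it can meet the demands of its members:
\begin{equation}\label{map}
\tau_C(\delta)=\max\big\{t\in\R:\big(D_j(t+\lambda_j-\delta_C)\big)_{j\in C}\in V(C)\big\},
\qquad T_C(\delta)=\max\{0,\tau_C(\delta)\}.
\end{equation}
The admissible $t$ form a closed half-line and are at most $1+\eta$. So $T$ maps $[0,2]^\CC$ into itself. Problem \eqref{map} is a convex program, and a linear one under R2.

\begin{theorem}\label{three}
Assume R1, and let $n\leq3$ and $0<\eps\leq1/2$. In each of the four models, a contract that no proper group $\eps$-blocks is obtained from $O(\eps^{-2}\log(1/\eps))$ evaluations of $T$, whatever the number of states. One further convex program gives a contract in the $\eps$-interim core. Under R2, the total time is polynomial in the input length and $1/\eps$.
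\end{theorem}

We need two lemmas, valid for every $n$. The first is the calculation of \citet{SCA71}, as adapted to types by \citet{ASK19}. We write $x_j$ for the restriction of $x_i$ to $K$ when $j=(i,K)$.

\begin{lemma}\label{mix}
Let the groups have weights $\xi_C\geq0$ with $\sum_{C\ni j}\xi_C=1$ for every $j$, and let the plan $y^C$ guarantee $v^C$. Then $x_j=\sum_{C\ni j}\xi_Cy^C_j$ defines a contract, and $g_j(x)\geq\sum_{C\ni j}\xi_Cv_j^C$ for every $j$.
\end{lemma}

\begin{proof}
Any required measurability is preserved. In an economy, the total net trade at $\omega$ is
\[
\sum_{C=(S,F):\,\omega\in F}\xi_C\sum_{i\in S}\big(y_i^C(\omega)-e_i(\omega)\big)=0,
\]
and concavity gives the inequality.

In a game, fix $j$. For each type $m$, the groups containing $m$ but not $j$ have the same total weight as those containing $j$ but not $m$. Let $h_m$ be the weighted average of $y^C_m$ over the former groups, chosen arbitrarily if their weight is zero. Then $x=\sum_{C\ni j}\xi_C(y^C,h_{-C})$. Each profile $(y^C,h_{-C})$ gives $j$ at least $v_j^C$, and concavity concludes.
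\end{proof}

\begin{lemma}\label{fix}
If $\|\delta-T(\delta)\|_\infty\leq\eta^2$, then a mixture of the optimal plans in \eqref{map} and of the plans attaining the $r_j$ is a contract that no proper group $6\eta$-blocks. One further convex program, linear under R2, gives a contract in the $6\eta$-interim core.
\end{lemma}

\begin{proof}
Let $\delta'=T(\delta)$, with loads $\lambda'_j$. If $\delta'_C>0$, put $v^C_j=D_j(\lambda_j+\delta'_C-\delta_C)$. Then $v^C\in V(C)$ and
\[
\max\{r_j,\,D_j(\lambda_j)-\eta\}\leq v^C_j\leq1 .
\]
The upper bound forces $\lambda_j+\delta'_C-\delta_C\leq1+\eta$. Hence $\lambda'_j\leq1+\eta+d\eta^2\leq1+2\eta$ for every type.

Give each $C\in\CC$ the weight $\delta'_C/(1+2\eta)$, and give each group $\{j\}$ the remaining weight of $j$. Lemma \ref{mix} yields a contract $x$ with $g_j(x)\geq r_j$, so no single type blocks. Moreover,
\begin{equation}\label{floor}
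g_j(x)\geq D_j(\lambda_j)-4\eta .
\end{equation}
This is clear if $\lambda_j\leq1$. Otherwise $\lambda'_j\geq1-d\eta^2\geq1-\eta$, so $\{j\}$ has weight at most $3\eta$, and \eqref{floor} follows from the bounds on $v_j^C$.

For $C\in\CC$, the number $t=\delta'_C+\eta^2$ exceeds $\tau_C(\delta)$. The corresponding vector of demands is therefore outside $V(C)$. Its coordinates are at most $D_j(\lambda_j)+2\eta\leq g_j(x)+6\eta$. Thus $C$ does not $6\eta$-block $x$.

Finally, let $x^*$ maximize $\sum_jg_j$ over the contracts that give every $j$ at least $g_j(x)$. No proper group $6\eta$-blocks $x^*$. If $(N,F)$ did, using its plan on $F$ and $x^*$ elsewhere would increase the sum.
\end{proof}

\begin{proof}[Proof of Theorem \ref{three}]
Put $\eta=\eps/6$. For $n=2$ the set $\CC$ is empty and Lemma \ref{fix} applies at once.

For any $n\geq3$, changing $\delta$ by $h$ in the supremum norm changes each $\lambda_j-\delta_C$ by at most $(d-1)h$. Demands are nondecreasing and $V(C)$ is comprehensive, so an admissible $t$ remains admissible once it is lowered by $(d-1)h$. Therefore
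\begin{equation}\label{lip}
\|T(\delta)-T(\tilde\delta)\|_\infty\leq(d-1)\|\delta-\tilde\delta\|_\infty .
\end{equation}
For $n=3$ we have $d=2$, and $T$ is nonexpansive.

Let $\gamma=\eta^2/8$, and let $\delta^*$ be the fixed point of the contraction $(1-\gamma)T$. Start at $\delta^0=0$, and obtain $\delta^{k+1}$ by rounding $(1-\gamma)T(\delta^k)$ down to multiples of $\gamma^2$. Then $\|\delta^k-\delta^*\|_\infty\leq2(1-\gamma)^k+\gamma$, which is at most $3\gamma$ for $k\geq\gamma^{-1}\ln(1/\gamma)$. For such $k$,
\[
\|\delta^k-T(\delta^k)\|_\infty\leq2\|\delta^k-\delta^*\|_\infty+\|\delta^*-T(\delta^*)\|_\infty\leq6\gamma+2\gamma=\eta^2 .
\]
Lemma \ref{fix} now applies. We may take $1/\eps$ to be an integer, and the rounding then keeps all the linear programs of polynomial size.
\end{proof}

\section{Four players}

With four players, \eqref{lip} no longer gives a nonexpansive map. The next result shows that the obstacle belongs to the problem itself.

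\begin{theorem}\label{four}
There is an absolute constant $\eps_0>0$ with the following property. For every fixed $n\geq4$ and rational $\eps\in(0,\eps_0]$, and in each of the four models, finding a contract in the $\eps$-interim core under R1 and R2 is PPAD-complete. For $n=4$, hardness holds even if
\begin{itemize}
\item[1)] the prior is uniform, each cell has at most two states, and each atom of a proper coalition has at most $72$ states;
\item[2)] the action sets, or the goods and state-independent endowments, are the same in all instances, and the utilities in each state come from a fixed finite list.
\end{itemize}
\end{theorem}

We first show that a problem about competing projects is hard. We then embed it in four partitions, and finally express it through trades of goods. The constants, which we have not tried to optimize, are
\[
\kappa=10^{-3},\qquad\theta=\kappa^2,\qquad\sigma=10^{-10},\qquad\eps_0=10^{-70}.
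\]

\subsection{Project systems}

A \emph{project system} has finitely many \emph{projects}, each with a colour in $\{1,2,3\}$, and finitely many \emph{sites}. A site $\alpha$ contains exactly one project of each colour, and assigns a value $a_{\alpha p}\in\{0,1-\kappa,1\}$ to each $p\in\alpha$. Every project belongs to at least one and at most nine sites.

\begin{definition}
A vector of levels $z_p\in[0,1]$ settles $p$ at a site $\alpha\ni p$ if $\sum_{q\in\alpha}a_{\alpha q}z_q\geq a_{\alpha p}-\theta$. It is stable if
\begin{itemize}
\item[\textbf{S1)}] $\sum_{p\in\alpha}z_p\leq1+\theta$ at every site $\alpha$;
\item[\textbf{S2)}] every project $p$ is settled at some site or has $z_p\geq1-\theta$.
\end{itemize}
\end{definition}

This is a cardinal version of stable fractional hypergraph matching, and the gates below are in the spirit of \citet{KIN13}.

\begin{lemma}\label{projects}
Finding a stable vector of a project system is PPAD-hard.
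\end{lemma}

\begin{proof}
We reduce from \textsc{Pure-Circuit}. An instance is a set of nodes and gates in which each node is the output of exactly one gate. One must assign $0$, $1$ or $\bot$ to each node so that:
\begin{itemize}
\item a NOT gate with input in $\{0,1\}$ outputs the other bit;
\item a NOR gate outputs $1$ if both inputs are $0$, and outputs $0$ if some input is $1$;
\item a PURIFY gate, which has one input and two outputs, has at least one output in $\{0,1\}$, and both outputs equal the input if the input is in $\{0,1\}$.
\end{itemize}
This problem is PPAD-complete even if each node is an input of exactly one gate \citep[Corollary 2.3]{DEL22}.

Write $(H;q)$ for a site with one or two \emph{high} projects $H$, of value $1$, and one \emph{low} project $q$, of value $1-\kappa$. If $|H|=1$, the site is completed by a new project of value $0$. Let $z$ be stable and $h=\sum_{p\in H}z_p$. Then:
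\begin{itemize}
\item[(a)] $h+z_q\leq1+\theta$;
\item[(b)] if $q$ is settled at this site, $h+z_q\geq1-2\kappa$;
\item[(c)] if a high project is settled at this site, $h\geq1-3\kappa$.
\end{itemize}
For (c), subtract $h+(1-\kappa)z_q\geq1-\theta$ from (a) to get $z_q\leq2\kappa$. Suppose that $q$ is the only high project at each of its other sites. By S2, either (b) applies or $z_q\geq1-3\kappa$. Together with (a), this gives
\begin{equation}\label{neg}
|z_q-(1-h)|\leq3\kappa .
\end{equation}

We implement the operations $\neg x=1-x$ and $x\odot y=(x+y-1)_+$. Their arguments $X,Y$ and their result $Z$ are projects of colour $1$. Each operation uses two new projects $p,q$, of colours $2$ and $3$. Every argument or result will be low at exactly one site and the only high project at its other sites, so \eqref{neg} applies to it.

For $Z=\neg X$, use the sites $(X;p)$, $(p;q)$ and $(q;Z)$. By \eqref{neg}, the error is at most $9\kappa$.

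For $Z=X\odot Y$, use $(X;p)$, $(Y;q)$ and $(p,q;Z)$. Put $h=z_p+z_q$ and $h^*=\min\{1,2-z_X-z_Y\}$. By (a), $h\leq h^*+2\theta$. If $p$ and $q$ are both settled where they are low, (b) gives $h\geq h^*-4\kappa$. Otherwise S2 and (c) give $h\geq1-3\kappa$. Thus $|h-h^*|\leq4\kappa$, and by \eqref{neg} the error in $z_Z$ is at most $7\kappa$.

Now put $x\oplus y=\neg(\neg x\odot\neg y)=\min\{1,x+y\}$ and
\[
\varphi(x)=(x\odot x)\oplus(x\odot x),\qquad\tilde\varphi(x)=(x\oplus x)\odot(x\oplus x).
\]
The function $\varphi$ equals $0$ on $[0,\frac12]$ and $1$ on $[\frac34,1]$. The function $\tilde\varphi$ equals $0$ on $[0,\frac14]$ and $1$ on $[\frac12,1]$. Represent NOT by $\neg\varphi(x)$, NOR by $\neg\varphi(x\oplus y)$, and the two outputs of PURIFY by $\varphi(x)$ and $\tilde\varphi(x)$.

Written as a tree, each formula has at most $23$ operations. Each operation is $1$-Lipschitz in each argument, so the total error is at most $207\kappa<\frac14$. A gate uses each input at most eight times, so no project has more than nine sites. Read a level as $0$ if it is at most $\frac14$, as $1$ if it is at least $\frac34$, and as $\bot$ otherwise. All gates are then satisfied. In particular, the first output of PURIFY is $0$ if $x\leq\frac12$, and the second is $1$ if $x\geq\frac12$.
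\end{proof}

\subsection{The information structure}\label{info}

Fix a project system. The players are $0,1,2,3$, and $k\pm1$ is computed cyclically in $\{1,2,3\}$. Projects of colour $k$ will be run by the coalition
\[
S_k=\{0,k+1,k-1\}.
\]
Each site $\alpha$ has $14$ states, namely $o^s_\alpha$, $m^s_{\alpha k}$ and $b^s_{\alpha k}$ for $s\in\{+,-\}$ and $k\in\{1,2,3\}$. The prior is uniform. Order the sites of each project cyclically. For all $\alpha$, $k$ and $s$, the following sets are cells, where $\alpha'$ follows $\alpha$ in the order of the project of colour $k$ at $\alpha$:
\[
\begin{array}{ll}
\text{player }0:&\{o^+_\alpha,o^-_\alpha\},\quad\{m^+_{\alpha k},m^-_{\alpha k}\},\quad\{b^-_{\alpha k},b^+_{\alpha'k}\};\\[3pt]
\text{player }k+1:&\{m^s_{\alpha k},b^s_{\alpha k}\};\\[3pt]
\text{player }k-1:&\{o^s_\alpha,m^s_{\alpha k}\},\quad\{b^+_{\alpha k},b^-_{\alpha k}\};\\[3pt]
\text{player }k:&\{m^s_{\alpha k}\},\quad\{b^s_{\alpha k}\}.
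\end{array}
\]
As $k$ varies, each of the players $1,2,3$ occupies each of the last three rows once, so these are partitions. The atoms of $S_k$ are the sets
\[
\begin{array}{ll}
F_p=\{o^\pm_\alpha,\,m^\pm_{\alpha k},\,m^\pm_{\alpha,k-1},\,b^\pm_{\alpha k}:\alpha\ni p\}&\text{for $p$ of colour }k,\\[3pt]
\{m^\pm_{\alpha,k+1},\,b^\pm_{\alpha,k+1}:\alpha\ni q\}&\text{for $q$ of colour }k+1,\\[3pt]
\{b^\pm_{\alpha,k-1}:\alpha\ni q\}&\text{for $q$ of colour }k-1.
\end{array}
\]
The cells of players $1,2,3$ never leave a site. Thus every atom of a proper coalition has at most $72$ states and lies within the sites of one project.

For $p$ of colour $k$, let $C_p=(S_k,F_p)$. Let $J_\alpha$ be the set of the $22$ types whose cell contains an $o$-state or an $m$-state of $\alpha$. We call $(0,\{o^+_\alpha,o^-_\alpha\})$ the \emph{hub} of $\alpha$. For $p\in\alpha$, the set $C_p\cap J_\alpha$ consists of the hub and ten other types: two of player $0$ and four of each of the players $k\pm1$.

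If $p$ has colour $k$ and sites $\alpha_1,\alpha_2,\dots$, its \emph{ring} is the cyclic sequence
\[
b^+_{\alpha_1k},\ b^-_{\alpha_1k},\ b^+_{\alpha_2k},\ b^-_{\alpha_2k},\ \dots
\]
Its \emph{lead} at a site $\alpha\ni p$ is the sequence
\[
b^+_{\alpha k},\ m^+_{\alpha k},\ o^+_\alpha,\ o^-_\alpha,\ m^-_{\alpha k},\ b^-_{\alpha k}.
\]
An \emph{arc} of $p$ is a consecutive pair $(\omega,\omega')$ in one of these sequences. Each arc is the cell of a type, called its \emph{owner}. Along the ring, the owners are types of players $k-1$ and $0$ alternately. Along a lead, they are types of players $k+1,k-1,0,k-1,k+1$. A hub owns three arcs, and any other type owns at most one.

\bigskip
We now give each project decision variables in $[0,1]$, each attached to a single state. Project $p$ has a level $z_p(\omega)$ at each state of its ring and leads. At each $o$-state and $m$-state of $F_p$ it also has four transfer variables: one from $0$ to $i$ and one from $i$ to $0$, for $i=k\pm1$. This makes $30$ variables per site, and at most $270$ per project. The payoffs are as follows.

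\begin{itemize}
\item[\textbf{P1)}] The owner of an arc $(\omega,\omega')$ of $p$ pays $z_p(\omega)$ at $\omega$ and receives $z_p(\omega')$ at $\omega'$.
\item[\textbf{P2)}] If this arc is on the ring, its owner also receives $\sigma^2z_p(\omega')$ at $\omega'$.
\item[\textbf{P3)}] At $o^+_\alpha$, the hub also receives $\sigma\sum_{p\in\alpha}a_{\alpha p}z_p(o^+_\alpha)-\Pi_\alpha$, where $\Pi_\alpha=\big(\sum_{p\in\alpha}z_p(o_\alpha^+)-1\big)_+$.
\item[\textbf{P4)}] A transfer variable of value $t$ moves $50\sigma t$ from sender to receiver in its state.
\end{itemize}

Let $W_j$ be the sum of the payoffs of type $j$ over its cell. The payments P1 are much larger than any surplus, so individual rationality will force the levels of a project to agree across states. The transfers prevent a contract from defeating an objection merely by concentrating the surplus of a site on one type.

\begin{lemma}\label{embed}
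Suppose that the variables are chosen so that
\begin{itemize}
\item[(i)] $W_j\geq-\sigma^3$ for every type $j$;
\item[(ii)] for no project $p$ can one choose new values of its variables which, with all other variables set to zero, give every $j\in C_p$ more than $W_j+\sigma^3$.
\end{itemize}
Let $z_p$ be the largest level on the ring of $p$. Then $z$ is stable, and every level on that ring is within $36\sigma^2$ of $z_p$.
\end{lemma}

\begin{proof}
The owner of a ring arc $(\omega,\omega')$ is affected only by P1 and P2. So (i) gives $z_p(\omega')-z_p(\omega)\geq-2\sigma^2$. The ring is a cycle with at most $18$ arcs, so any two of its levels differ by at most $36\sigma^2$.

Add the payoffs over $J_\alpha$. The transfers cancel, and along each of the three leads P1 telescopes to a difference of two ring levels. Hence
\begin{equation}\label{total}
\sum_{j\in J_\alpha}W_j\leq\sigma\sum_{p\in\alpha}a_{\alpha p}z_p(o^+_\alpha)-\Pi_\alpha+108\sigma^2 .
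\end{equation}
With (i), this gives $\Pi_\alpha\leq4\sigma$ and $|W_j|\leq4\sigma$ for all $j\in J_\alpha$.

Consider an owner of a lead arc other than the hub. Its cell has two states, and its player belongs to two of the coalitions $S_k$. Its net transfers are therefore at most $200\sigma$ in absolute value, and the two levels on its arc differ by at most $204\sigma$. Two such arcs join $o^+_\alpha$ to the ring, so
\[
|z_p(o^+_\alpha)-z_p|\leq409\sigma\qquad\text{for all }p\in\alpha .
\]
It follows that $\sum_{p\in\alpha}z_p\leq1+4\sigma+1227\sigma\leq1+\theta$, which is S1. It also follows from \eqref{total} that
\begin{equation}\label{total2}
\sum_{j\in J_\alpha}W_j\leq\sigma\sum_{q\in\alpha}a_{\alpha q}z_q+1335\sigma^2 .
\end{equation}

Suppose that S2 fails for a project $p$ of colour $k$. We contradict (ii). Add $1-z_p$ to every level on its ring. On each lead, give $m^s_{\alpha k}$ and $o^s_\alpha$ the new level of $b^s_{\alpha k}$. All new levels lie in $[1-36\sigma^2,1]$. Each owner of a ring arc gains $\sigma^2(1-z_p)>\sigma^2\theta>\sigma^3$.

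The other members of $C_p$ lie in the sets $C_p\cap J_\alpha$ with $\alpha\ni p$. Fix such a site. Before transfers, the hub now gets at least $\sigma a_{\alpha p}-37\sigma^2$, and the ten other members get zero. Let the hub send each of these ten types the amount $W_j+\sigma^2\in[0,5\sigma]$, along the following tree.
\begin{itemize}
\item At $o^\pm_\alpha$, the hub pays the four types of players $k\pm1$ whose cells contain these states.
\item At $m^+_{\alpha k}$ and $m^+_{\alpha,k-1}$, two of those types pay the two other types of player $0$.
\item At $m^\pm_{\alpha k}$ and $m^\pm_{\alpha,k-1}$, these types of player $0$ pay the remaining four.
\end{itemize}
No payment exceeds $50\sigma$, so P4 allows them all. Each of the ten types gains $\sigma^2>\sigma^3$. The hub gains at least
\[
\sigma a_{\alpha p}-47\sigma^2-\sum_{j\in C_p\cap J_\alpha}W_j
\ \geq\ \sigma\Big(a_{\alpha p}-\sum_{q\in\alpha}a_{\alpha q}z_q\Big)-1382\sigma^2-11\sigma^3 .
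\]
Here we used \eqref{total2}, and (i) for the eleven types of $J_\alpha\setminus C_p$. Since $p$ is not settled at $\alpha$, the bracket exceeds $\theta=10^4\sigma$. So the hub also gains more than $\sigma^3$, contrary to (ii).
\end{proof}

\subsection{Exchange economies and normal form games}\label{econ}

It remains to replace joint decisions by trades. The representation of polyhedral cooperative games by markets goes back to \citet{BB73}. We need a version with a fixed number of goods in which objections are constant across states, so that it serves both delivery dates.

\begin{proof}[Proof of Theorem \ref{four}]
\emph{The economy.} Let $I=\{1,2,3\}\times\{1,\dots,270\}$ and $I_i=\{(k,t)\in I:i\in S_k\}$. Number the variables of each project of colour $k$ by distinct coordinates $(k,t)$. The variables attached to a state $\omega$ then have distinct coordinates, so any $w\in[0,1]^I$ gives them values. Let $f_i(w,\omega)$ be the resulting payoff of player $i$ at $\omega$ under P1--P4. This function of $w$ is concave and piecewise affine, and it vanishes at $0$. It depends only on the coordinates in $I_i$, and it is $3$-Lipschitz for $\|\cdot\|_1$.

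There is one good $(c,i)$ for each player $i$ and each $c\in I_i$. This makes $l=2430$ goods, and we note that $|f_i|\leq3|I|=l$. In every state, player $i$ owns one unit of each good $(c,i)$ and nothing else. Fix a cyclic permutation $\pi_k$ of $S_k$. The bundle $\beta_i(w)$ consists, for each $c=(k,t)\in I_i$, of $1-w_c$ units of $(c,i)$ and $w_c$ units of $(c,\pi_k(i))$. Thus $\beta_i(0)=e_i$. With $\Lambda=144\,l/\sigma^3$, define
\begin{equation}\label{util}
\phi_i(x_i,\omega)=\max_{w\in[0,1]^I}\Big\{f_i(w,\omega)-\Lambda\big\|(\beta_i(w)-x_i)_+\big\|_1\Big\},
\qquad\psi_i=\frac{\phi_i+\Lambda l}{(\Lambda+1)l}.
\end{equation}
The maximand is jointly concave and piecewise affine. So $\psi_i(\cdot,\omega)$ is a minimum of finitely many rational affine functions. It is nondecreasing and takes values in $[0,1]$. Only finitely many functions $f_i(\cdot,\omega)$ can occur over all project systems. Hence the economy is built in polynomial time and has properties 1) and 2).

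\medskip
\emph{Decoding a contract.} Let $x$ be an allocation, not necessarily measurable. Suppose that no single type and no group $C_p$ $\eps_0$-blocks it with a constant plan. For $j=(i,K)$, put $\Phi_j=\sum_{\omega\in K}\phi_i(x_i(\omega),\omega)$. Since $|K|\leq2$, raising $\Phi_j$ by more than $\sigma^3/2$ raises $g_j$ by more than $\sigma^3/(4(\Lambda+1)l)>\eps_0$. As $\phi_i(e_i,\omega)\geq0$, we obtain
\begin{equation}\label{IR}
\Phi_j\geq-\sigma^3/2\qquad\text{for every }j .
\end{equation}

Fix $\omega$. Let $w^i$ attain the maximum in \eqref{util} at $x_i(\omega)$, and call $(\beta_i(w^i)-x_i(\omega))_+$ the shortfall of $i$. By \eqref{IR} and $\phi_i\leq l$, we have $\phi_i(x_i(\omega),\omega)\geq-2l$. So each shortfall has norm at most $3l/\Lambda$, and the four norms add up to at most $12l/\Lambda$.

Let $c=(k,t)$, $i\in S_k$ and $i'=\pi_k(i)$. The bundles $\beta_i(w^i)$ and $\beta_{i'}(w^{i'})$ together contain $1+w^i_c-w^{i'}_c$ units of the good $(c,i')$, of which only one unit exists. Thus $w^i_c-w^{i'}_c$ is at most the total shortfall in that good. Going round the cycle $\pi_k$, which contains player $0$, and adding over $c$, we get
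\[
\sum_{c\in I_i}|w^i_c-w^0_c|\leq12l/\Lambda .
\]
Therefore $\phi_i(x_i(\omega),\omega)\leq f_i(w^i,\omega)\leq f_i(w^0,\omega)+36l/\Lambda$.

For every $\omega$, give the variables attached to $\omega$ the values read from the maximizer $w^0$ at that state. The resulting payoffs satisfy
\begin{equation}\label{compare}
\Phi_j\leq W_j+72l/\Lambda=W_j+\sigma^3/2 .
\end{equation}
With \eqref{IR}, this is condition (i) of Lemma \ref{embed}.

Suppose that (ii) fails for a project $p$ of colour $k$. Let $w'$ carry the new values of its variables in their coordinates, and zero elsewhere. Then $\sum_{i\in S_k}\beta_i(w')=\sum_{i\in S_k}e_i$, so $y_i=\beta_i(w')$ is a constant plan of $C_p$. Since $\phi_i(y_i,\omega)\geq f_i(w',\omega)$, inequality \eqref{compare} shows that this plan raises $\Phi_j$ by more than $\sigma^3/2$ for every $j\in C_p$. It therefore $\eps_0$-blocks $x$, a contradiction.

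Lemma \ref{embed} now gives a stable vector, computed from $x$ by one linear program per state. Constant plans are allowed under both delivery dates. By Lemma \ref{projects}, the problem is PPAD-hard for $\EE$ and for $\EE_I$.

\medskip
\emph{Games.} Let an action of $i$ be a division $(t_{ih})_{h\in N}$ of $e_i$ into four nonnegative bundles, and put $u_i(t,\omega)=\psi_i(\sum_ht_{hi},\omega)$. Every strategy profile induces an allocation with the same utilities. A coalition can carry out any constant reallocation of its endowments by constant actions. The outsiders can only add goods, and the $\psi_i$ are nondecreasing. So a contract in the $\eps_0$-\emph{interim} core of $G$ or $G_I$ induces an allocation to which the decoding applies.

\medskip
\emph{More players, and membership.} For $n>4$, add fully informed players with zero utility and either no endowment or a single action. The decoding used feasibility only through $\sum_{i=0}^3x_i\leq\sum_{i=0}^3e_i$, so it is unchanged.

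For any fixed $n$, the map $T$ is computable in polynomial time and is Lipschitz by \eqref{lip}. For such a self-map of a cube, finding $\delta$ with $\|\delta-T(\delta)\|_\infty\leq\eta^2$ is in PPAD \citep{PAP94,EY10}. Take $\eta=\min\{\eps/6,1/(d+2)\}$. Lemma \ref{fix} converts $\delta$ in polynomial time into a contract in the $\eps$-\emph{interim} core.
\end{proof}

\subsection{Comparison with symmetric information}

Suppose that all players have the same partition. Groups sharing a type then have the same atom, and $T$ splits into independent maps of dimension $2^n-n-2$, one for each cell. By Brouwer's theorem and \eqref{lip}, a grid of mesh at most $\eta^2/d$ contains a point that satisfies the hypothesis of Lemma \ref{fix}. It can be found cell by cell. Under R1 and R2, this gives a contract in the $\eps$-\emph{interim} core in time polynomial in the input length and $1/\eps$, for every fixed $n\geq3$. The hardness in Theorem \ref{four} therefore comes from the way the four partitions overlap.

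\section{Comment on local negotiation}

Call two states adjacent if they lie in a common atom of a proper coalition, and measure distances in the resulting graph. In one evaluation of $T$, a group uses only the data on its own atom and the weights of the groups with which it shares a type. Let each group choose among its optimal plans by a fixed rule. With three players, the first contract of Theorem \ref{three} then depends at each state only on the data within distance $O(\eps^{-2}\log(1/\eps))$. Only the last step, which concerns the grand coalition, is global.

With four players no such procedure exists, whatever the computing power of the players.

\begin{theorem}\label{local}
For every $M\geq1$ and each of the four models, there are two four-player instances, as in Theorem \ref{four}, on the same information structure with $O(M)$ states, and two states $\omega_0,\omega_1$ at distance at least $M$, such that:
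\begin{itemize}
\item[1)] the instances differ only in the utility of player $0$ at $\omega_0$;
\item[2)] if $x$ and $x'$ are contracts that no proper group $\eps_0$-blocks, in the first and the second instance respectively, then $x(\omega_1)\neq x'(\omega_1)$.
\end{itemize}
\end{theorem}

\begin{proof}
Take projects $X_0,\dots,X_M$ and implement $X_{t+1}=\varphi(X_t)$ as in Lemma \ref{projects}. Add a site $\alpha$ containing $X_0$ and a new project $q$. It is $(X_0;q)$ in the first system and $(q;X_0)$ in the second. The values at $\alpha$ enter only P3, so the two instances satisfy 1) with $\omega_0=o^+_\alpha$.

In the first system, $X_0$ is the only high project at each of its sites. By S2 and (c), a stable vector has $z_{X_0}\geq1-3\kappa$, and by induction $z_{X_M}\geq\frac34$. In the second, the same argument gives $z_q\geq1-3\kappa$. Then $z_{X_0}\leq4\kappa$ by (a), and by induction $z_{X_M}\leq\frac14$.

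Let $\omega_1$ be a state on the ring of $X_M$. The level decoded at $\omega_1$ in Section \ref{econ} depends only on the contract at $\omega_1$, if we use the same rule to select $w^0$ in both instances. By Lemma \ref{embed}, this level is within $36\sigma^2$ of $z_{X_M}$. This proves 2).

Finally, every atom of a proper coalition lies within the sites of one project. In the chain formed by $\alpha$ and the $M$ copies of $\varphi$, only consecutive members share a project. So $\omega_0$ and $\omega_1$ are at distance at least $M$.
\end{proof}

Our results leave open whether an exact \emph{interim} core contract for three players can be found in polynomial time, and whether the bound on cells in $G_I$ is needed for the running time in Theorem \ref{three}. They also leave open how large $\eps_0$ can be, and how few goods suffice for hardness.

\begin{thebibliography}{99}

\bibitem[Askoura(2019)]{ASK19}
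Y. Askoura. An interim core for normal form games and exchange economies with incomplete information: a correction. arXiv preprint, 2019. Amended version of \emph{Journal of Mathematical Economics} 58 (2015), 38--45.

\bibitem[Billera and Bixby(1973)]{BB73}
L. J. Billera and R. E. Bixby. A characterization of polyhedral market games. \emph{International Journal of Game Theory} 2 (1973), 253--261.

\bibitem[Deligkas et~al.(2022)]{DEL22}
A. Deligkas, J. Fearnley, A. Hollender and T. Melissourgos. Pure-Circuit: strong inapproximability for PPAD. \emph{Proceedings of FOCS}, 2022. arXiv:2209.15149.

\bibitem[Etessami and Yannakakis(2010)]{EY10}
K. Etessami and M. Yannakakis. On the complexity of Nash equilibria and other fixed points. \emph{SIAM Journal on Computing} 39 (2010), 2531--2597.

\bibitem[Ishizuka and Kamiyama(2018)]{IK18}
T. Ishizuka and N. Kamiyama. On the complexity of stable fractional hypergraph matching. \emph{Proceedings of ISAAC}, LIPIcs 123 (2018), article 11.

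\bibitem[Kintali et~al.(2013)]{KIN13}
S. Kintali, L. J. Poplawski, R. Rajaraman, R. Sundaram and S.-H. Teng. Reducibility among fractional stability problems. \emph{SIAM Journal on Computing} 42 (2013), 2063--2113.

\bibitem[Papadimitriou(1994)]{PAP94}
C. H. Papadimitriou. On the complexity of the parity argument and other inefficient proofs of existence. \emph{Journal of Computer and System Sciences} 48 (1994), 498--532.

\bibitem[Rubinstein(2018)]{RUB18}
A. Rubinstein. Inapproximability of Nash equilibrium. \emph{SIAM Journal on Computing} 47 (2018), 917--959.

\bibitem[Scarf(1967)]{SCA67}
H. E. Scarf. The core of an $N$ person game. \emph{Econometrica} 35 (1967), 50--69.

\bibitem[Scarf(1971)]{SCA71}
H. E. Scarf. On the existence of a cooperative solution for a general class of $N$-person games. \emph{Journal of Economic Theory} 3 (1971), 169--181.

\bibitem[Wilson(1978)]{WIL78}
R. Wilson. Information, efficiency, and the core of an economy. \emph{Econometrica} 46 (1978), 807--816.

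\bibitem[Yannelis(1991)]{YAN91}
N. C. Yannelis. The core of an economy with differential information. \emph{Economic Theory} 1 (1991), 183--197.

\end{thebibliography}

\end{document}
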